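\documentclass[10pt,twoside]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathdots}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Jperp}{\perp_J}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title{A Short Derivation of the\\ Hamiltonian Extended Krylov Subspace Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Benner, Fa{\ss}bender and Senn on which the Hamiltonian extended Krylov subspace (HEKS) method rests. Let $H\in\R^{2n\times 2n}$ be nonsingular and Hamiltonian, let $r=s$ or $r=s+1$, and assume that no breakdown occurs. Then $\range\{H^{-2s}u_1,\ldots,H^{2r-1}u_1\}$ has a $J$-orthogonal basis in which the projection of $H$ consists of ten zero blocks, three diagonal blocks, one tridiagonal block and two anti-bidiagonal blocks. The proof treats every HEKS step as a single Hamiltonian Lanczos step for $H$ or for $H^{-1}$. One lemma of a few lines and one inclusion of subspaces then replace the original entry-by-entry induction. Under the same assumptions, the form of the projection of $H^{-1}$ and the short recurrences are recovered as well.
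\end{abstract}

\section{Introduction}
Let $J_n=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$, let $H\in\R^{2n\times 2n}$ be nonsingular and Hamiltonian (so that $J_nH$ is symmetric), and fix $u_1\in\R^{2n}$ with $\|u_1\|_2=1$. With $\K_k(A,z)=\range\{z,Az,\ldots,A^{k-1}z\}$ and $\K_0(A,z)=\{0\}$, we consider the extended Krylov subspaces
\begin{equation}\label{eq:ext}
\K_{r,s}:=\K_{2r}(H,u_1)+\K_{2s}(H^{-1},H^{-1}u_1)=\range\{H^ku_1 : -2s\le k\le 2r-1\}.
\end{equation}
The HEKS method builds a matrix $S_{r+s}$ with $S_{r+s}^TJ_nS_{r+s}=J_{r+s}$ and range $\K_{r,s}$, where $r=s$ or $r=s+1$, by taking in two nonnegative and two negative powers of $H$ in turn. Benner, Fa{\ss}bender and Senn \cite{BFS22} started from an earlier procedure with long recurrences (see \cite[Section~3]{BFS22} for its origin). They showed that, in the absence of breakdown, the projection of $H$ is very sparse \cite[Theorem~4.1]{BFS22} and that short recurrences suffice.

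Their proof \cite[Appendix~A]{BFS22} is an induction that carries the recurrences, the projection of $H$ and the projection of $H^{-1}$ along together. Four initial steps and two general steps are worked out, and in each of them the new entries of both projections are examined, in part by inner inductions. We are not aware of a shorter proof in the literature. All comparisons and numbers refer to the arXiv version of \cite{BFS22}. We have seen only the abstracts of the journal version and of the dissertation \cite{Senn}, which also derives a structure-preserving method with short recurrences.

The purpose of this note is to show that the three parts of that induction can be separated. Any two consecutive HEKS subspaces are of the form $\K_{2m}(A,z)\subset\K_{2m+2}(A,z)$ with $A=H$ or $A=H^{-1}$. As every vector is $J$-orthogonal to itself, the two new basis vectors can be chosen as multiples of $w$ and $Aw$ for a single vector $w$. This determines twelve of the sixteen blocks of the projection of $H$. The pattern of the other four is read off from $H\K_{i,i}\subset\K_{i+1,i}$. The argument uses neither the recurrences nor the projection of $H^{-1}$, and no initial step needs separate treatment.

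The ingredients have well-known precedents, and only their use for this theorem is claimed as new. Lemma~\ref{lem} is in substance one step of the Hamiltonian Lanczos method \cite{BenF97,Wat04}. Regarding an extended Krylov subspace \cite{DruK98} as an ordinary one with another starting vector is a standard device for rational Krylov methods. Deducing a band structure from symmetry and an inclusion of subspaces is the classical Lanczos argument. For extended Krylov subspaces of symmetric matrices it leads to pentadiagonal projections and five-term recurrences, see \cite{Sim07,JagR09} and \cite[Theorem~2.5]{LunS26}; biorthogonal analogues are developed in \cite{VVV19}. Hamiltonian Krylov methods are often analyzed through the skew-Hamiltonian matrix $H^2$ \cite{MehW01,Wat04}, and extended ones through orthogonal Laurent polynomials \cite{JagR09}. Neither tool is needed here, and no result of the cited papers is used in the proofs.

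Section~\ref{sec:prelim} fixes the notation. The basis is constructed in Section~\ref{sec:idea}, and the theorem is stated and proved in Section~\ref{sec:H}. The remainder is not needed for that proof, but recovers the other conclusions of \cite[Appendix~A]{BFS22}. Section~\ref{sec:Hinv} treats the projection of $H^{-1}$. Section~\ref{sec:alg} states the short recurrences, which are derived in Appendix~\ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}
We write $x\Jperp y$ if $x^TJ_ny=0$, and use the same symbol for subspaces. Only the following elementary facts are required.
\begin{enumerate}
\item Since $J_n^T=-J_n$, the relation $\Jperp$ is symmetric and $x\Jperp x$ for all $x$.
\item If $A$ is Hamiltonian, then $x^TJ_nAy=y^TJ_nAx$. In particular, $x\Jperp Ay$ if and only if $Ax\Jperp y$. If $A$ is also nonsingular, then $J_nA^{-1}=J_n(J_nA)^{-1}J_n$ is symmetric, so $A^{-1}$ is Hamiltonian.
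\item A subspace $\cL$ is \emph{symplectic of dimension $2m$} if it is the range of a matrix $S=[P\mid Q]$, $P,Q\in\R^{2n\times m}$, with $S^TJ_nS=J_m$, that is, with
\[
P^TJ_nP=Q^TJ_nQ=0,\qquad P^TJ_nQ=I_m .
\]
The case $m=0$, $\cL=\{0\}$ is included. As $J_m$ is nonsingular, the columns of $S$ are a basis of $\cL$, called a \emph{$J$-orthogonal basis}, and $0$ is the only vector of $\cL$ that is $J$-orthogonal to $\cL$.
\item For such an $\cL$ and any $b\in\R^{2n}$ there is exactly one $w\in b+\cL$ with $w\Jperp\cL$, namely
\begin{equation}\label{eq:orth}
w=b-SJ_m^TS^TJ_nb .
\end{equation}
We say that $w$ arises by \emph{$J$-orthogonalizing $b$ against $\cL$}.
\item For such an $S$, the \emph{projection} of a Hamiltonian matrix $A$ is
\begin{equation}\label{eq:proj}
J_m^TS^TJ_nAS=\begin{bmatrix}-Q^TJ_nAP&-Q^TJ_nAQ\\ P^TJ_nAP&P^TJ_nAQ\end{bmatrix}.
\end{equation}
Its off-diagonal blocks are symmetric, and $P^TJ_nAQ=(Q^TJ_nAP)^T$.
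\end{enumerate}

\section{Construction of the HEKS Basis}\label{sec:idea}
The procedure of \cite[Section~3]{BFS22} runs through the chain
\[
\{0\}=\K_{0,0}\subset\K_{1,0}\subset\K_{1,1}\subset\K_{2,1}\subset\K_{2,2}\subset\cdots,
\]
whose members we denote by $\cL_0,\cL_1,\cL_2,\ldots$. Thus $\cL_{r+s}=\K_{r,s}$ for $r=s$ or $r=s+1$. Step $m$ adds two columns to the current basis so as to obtain a matrix $S_m$ with $S_m^TJ_nS_m=J_m$ and range $\cL_m$. Hence, if $r+s$ steps are completed without breakdown, then
\begin{equation}\label{eq:N}
\cL_m\text{ is symplectic of dimension }2m\quad\text{for } m=1,\ldots,r+s .
\end{equation}
Nothing else about the procedure will be used. Both kinds of steps are covered by one lemma.

\begin{lemma}\label{lem}
Let $A\in\R^{2n\times2n}$ be Hamiltonian, $z\in\R^{2n}$, $m\ge0$, $\cL=\K_{2m}(A,z)$ and $\cL'=\K_{2m+2}(A,z)$. Suppose that $\cL$ is symplectic of dimension $2m$, and let $w$ arise by $J$-orthogonalizing $A^{2m}z$ against $\cL$. Then
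\[
w,\,Aw\Jperp\cL\qquad\text{and}\qquad\cL'=\cL+\range\{w,Aw\}.
\]
Moreover, $\cL'$ is symplectic of dimension $2m+2$ if and only if $w^TJ_nAw\ne0$.
\end{lemma}

\begin{proof}
From $w\in A^{2m}z+\cL$ we get $\cL+\range\{w\}=\K_{2m+1}(A,z)\supset A\cL$. Together with $Aw\in A^{2m+1}z+A\cL$, this gives the formula for $\cL'$. The vector $w$ is $J$-orthogonal to $\cL$ and to itself, hence to $A\cL$. As $A$ is Hamiltonian, $Aw\Jperp\cL$ follows.

Let $c=w^TJ_nAw$. If $c\neq0$, the pair $w$, $Aw/c$ extends a $J$-orthogonal basis of $\cL$ to one of $\cL'$. If $c=0$, then $w\Jperp\cL'$, so either $\cL'$ is not symplectic, or $w=0$ and $\cL'=\cL$.
\end{proof}

Now let $r\ge1$, let $r=s$ or $r=s+1$, and assume \eqref{eq:N}. By listing the powers in \eqref{eq:ext} in increasing or in decreasing order, we see that the lemma applies to every step.
\begin{enumerate}
\item For $j=1,\ldots,r$ and $z=H^{-(2j-2)}u_1$, we have
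\[
\K_{j-1,j-1}=\K_{4j-4}(H,z),\qquad \K_{j,j-1}=\K_{4j-2}(H,z).
\]
Here $w$ arises by $J$-orthogonalizing $H^{2j-2}u_1$ against $\K_{j-1,j-1}$. For $j=1$ this gives $w=u_1$. For $j>1$, let $u_j$ be any nonzero multiple of $w$.
\item For $j=1,\ldots,s$ and $z=H^{2j-1}u_1$, we have
\[
\K_{j,j-1}=\K_{4j-2}(H^{-1},z),\qquad \K_{j,j}=\K_{4j}(H^{-1},z).
\]
Here $w$ arises by $J$-orthogonalizing $H^{-(2j-1)}u_1$ against $\K_{j,j-1}$. Let $x_j$ be any nonzero multiple of $w$.
\end{enumerate}
By the last assertion of the lemma, we may define
\begin{equation}\label{eq:partner}
\begin{aligned}
v_j&=Hu_j/\vartheta_j, &\qquad \vartheta_j&=u_j^TJ_nHu_j,\\
y_j&=\delta_jH^{-1}x_j, & \delta_j&=1/\big((H^{-1}x_j)^TJ_nx_j\big),
\end{aligned}
\end{equation}
so that $u_j^TJ_nv_j=y_j^TJ_nx_j=1$. The other assertions of the lemma read
\begin{equation}\label{eq:flag}
\begin{aligned}
u_j,v_j&\Jperp\K_{j-1,j-1}, &\qquad \K_{j,j-1}&=\K_{j-1,j-1}+\range\{u_j,v_j\},\\
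y_j,x_j&\Jperp\K_{j,j-1}, & \K_{j,j}&=\K_{j,j-1}+\range\{y_j,x_j\}.
\end{aligned}
\end{equation}
Each pair is thus $J$-orthogonal to all earlier pairs. Consequently, the matrix
\begin{equation}\label{eq:S}
S_{r+s}=[P\mid Q]=[\,y_s~\cdots~y_1~~u_1~\cdots~u_r\mid x_s~\cdots~x_1~~v_1~\cdots~v_r\,]
\end{equation}
satisfies
\begin{equation}\label{eq:basis}
S_{r+s}^TJ_nS_{r+s}=J_{r+s},\qquad \range\{S_{r+s}\}=\K_{r,s},\qquad S_{r+s}e_{s+1}=u_1 .
\end{equation}

\section{Projection of the Hamiltonian matrix $H$}\label{sec:H}
The form to be established for $H_{r+s}=J_{r+s}^TS_{r+s}^TJ_nHS_{r+s}$ is
\begin{equation}\label{eq:form}
H_{r+s}=\begin{bmatrix}
0&0&\Lambda_s&B_{sr}\\
0&0&B_{sr}^T&T_r\\
\Delta_s&0&0&0\\
0&\Theta_r&0&0
\end{bmatrix},
\end{equation}
where $\Delta_s=\diag(\delta_s,\ldots,\delta_1)$, $\Theta_r=\diag(\vartheta_1,\ldots,\vartheta_r)$, $\Lambda_s=\diag(\lambda_s,\ldots,\lambda_1)$,
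\[
T_r=\begin{bmatrix}
\alpha_1&\beta_2&&\\
\beta_2&\alpha_2&\ddots&\\
&\ddots&\ddots&\beta_r\\
&&\beta_r&\alpha_r
\end{bmatrix},\qquad
B_{s,s+1}=\begin{bmatrix}
&&&\gamma_s&\mu_{s+1}\\
&&\iddots&\iddots&\\
&\gamma_2&\mu_3&&\\
\gamma_1&\mu_2&&&
\end{bmatrix},
\]
and $B_{ss}$ has the form of $B_{s,s+1}$ with the last column removed. The parameters are those in \eqref{eq:partner} and
\begin{equation}\label{eq:par}
\begin{gathered}
\lambda_j=-x_j^TJ_nHx_j,\qquad \alpha_j=-v_j^TJ_nHv_j,\qquad \beta_j=-v_j^TJ_nHv_{j-1},\\
\gamma_j=-x_j^TJ_nHv_j,\qquad \mu_j=-x_{j-1}^TJ_nHv_j .
\end{gathered}
\end{equation}
The case $r+s=n$ of the next statement is \cite[Theorem~4.1]{BFS22}.

\begin{theorem}\label{thm}
Let $H\in\R^{2n\times2n}$ be nonsingular and Hamiltonian, and let $\|u_1\|_2=1$. Let $1\le r+s\le n$ with $r=s$ or $r=s+1$. Assume \eqref{eq:N}, which holds whenever the HEKS procedure completes $r+s$ steps without breakdown. Then the matrix $S_{r+s}$ in \eqref{eq:S} satisfies \eqref{eq:basis}, and $H_{r+s}$ has the form \eqref{eq:form}. In particular, for $r+s=n$ the matrix $S=S_n$ is symplectic, $Se_{s+1}=u_1$, $\range\{S\}=\K_{r,s}$, and $S^{-1}HS$ has the form \eqref{eq:form}.
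\end{theorem}

\begin{proof}
The relations \eqref{eq:basis} were shown in Section~\ref{sec:idea}. With $D=\diag(\Delta_s,\Theta_r)$, the definitions \eqref{eq:partner} say that $HP=QD$. Hence $Q^TJ_nHP=0$ and $P^TJ_nHP=D$, and \eqref{eq:proj} becomes
\[
H_{r+s}=\begin{bmatrix}0&-Q^TJ_nHQ\\ D&0\end{bmatrix}.
\]
Let $q$ be one of the vectors $x_i$, $v_i$. Then $Hq\in H\K_{i,i}\subset\K_{i+1,i}$, so \eqref{eq:flag} gives
\[
x_j^TJ_nHq=0\quad\text{for } j>i,\qquad\qquad v_j^TJ_nHq=0\quad\text{for } j>i+1 .
\]
As $J_nH$ is symmetric, it follows that
\begin{align*}
x_i^TJ_nHx_j&=0\quad\text{unless } j=i,\\
v_i^TJ_nHv_j&=0\quad\text{unless } |j-i|\le1,\\
x_i^TJ_nHv_j&=0\quad\text{unless } j\in\{i,i+1\}.
\end{align*}
These are the patterns of $\Lambda_s$, $T_r$ and $B_{sr}$, and the remaining entries of $-Q^TJ_nHQ$ are the numbers \eqref{eq:par}. Finally, $S^{-1}=J_n^TS^TJ_n$ if $r+s=n$.
\end{proof}

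\begin{remark}
The pattern of $Q^TJ_nHQ$ was derived from \eqref{eq:flag} alone, so it does not depend on which pair of vectors is selected in each step. The particular choice \eqref{eq:partner} is needed only for the other three quarters of $H_{r+s}$.
\end{remark}

\section{Projection of the Hamiltonian matrix $H^{-1}$}\label{sec:Hinv}
We keep the assumptions of Theorem~\ref{thm} and exchange the roles of $P$ and $Q$. From $H^{-1}Q=PD^{-1}$ we obtain $P^TJ_nH^{-1}Q=0$ and $-Q^TJ_nH^{-1}Q=D^{-1}$. Therefore
\begin{equation}\label{eq:inv}
J_{r+s}^TS_{r+s}^TJ_nH^{-1}S_{r+s}
=\begin{bmatrix}0&D^{-1}\\P^TJ_nH^{-1}P&0\end{bmatrix}
=\begin{bmatrix}
0&0&\Delta_s^{-1}&0\\
0&0&0&\Theta_r^{-1}\\
E_s&G_{sr}&0&0\\
G_{sr}^T&F_r&0&0
\end{bmatrix},
\end{equation}
where $E_s$, $F_r$ and $G_{sr}$ contain, in the order given by \eqref{eq:S}, the numbers
\[
e_{ij}=y_i^TJ_nH^{-1}y_j,\qquad f_{ij}=u_i^TJ_nH^{-1}u_j,\qquad g_{ij}=y_i^TJ_nH^{-1}u_j .
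\]
We have $H^{-1}u_i\in H^{-1}\K_{i,i-1}\subset\K_{i,i}$ and $H^{-1}y_i\in H^{-1}\K_{i,i}\subset\K_{i+1,i+1}$. If $p$ is one of the vectors $u_j$, $y_j$, then $p\Jperp\K_{j-1,j-1}$, and so
\[
p^TJ_nH^{-1}u_i=0\quad\text{for } j>i,\qquad\qquad p^TJ_nH^{-1}y_i=0\quad\text{for } j>i+1 .
\]
By the symmetry of $J_nH^{-1}$, the matrix $F_r$ is diagonal, $E_s$ is symmetric tridiagonal, and $g_{ij}=0$ unless $j\in\{i,i+1\}$. This is the structure described in \cite[Section~5]{BFS22}.

\section{HEKS Algorithm}\label{sec:alg}
Algorithm~1 of \cite{BFS22} computes one pair per step, in the order $(u_1,v_1)$, $(x_1,y_1)$, $(u_2,v_2)$, $(x_2,y_2),\ldots$. From the second step on, it forms the appropriate one of the vectors
\begin{align}
\hat x_1&=H^{-1}u_1-f_{11}v_1,\label{eq:r1}\\
\hat u_{j+1}&=Hv_j-\gamma_jy_j-\mu_jy_{j-1}-\beta_ju_{j-1}-\alpha_ju_j,\label{eq:r2}\\
\hat x_{j+1}&=H^{-1}y_j-e_{jj}x_j-e_{j-1,j}x_{j-1}-g_{jj}v_j-g_{j,j+1}v_{j+1},\label{eq:r3}
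\end{align}
where $j\geq 1$ and terms containing $u_0$, $x_0$ or $y_0$ are omitted. Division by the Euclidean norm yields $x_1$, $u_{j+1}$ or $x_{j+1}$. In every step, the second vector of the pair is given by \eqref{eq:partner}.\footnote{Line~7 of the algorithm in the arXiv version has the opposite sign for $y_1$. We follow \cite[Appendix~A.2]{BFS22}, where the sign is the one required for $y_1^TJ_nx_1=1$.} In exact arithmetic, these recurrences produce the basis studied above.

\begin{proposition}\label{prop}
Let $H\in\R^{2n\times 2n}$ be nonsingular and Hamiltonian, let $\|u_1\|_2=1$, and let $1\le r+s\le n$ with $r=s$ or $r=s+1$. The first $r+s$ steps of the algorithm involve no division by zero if and only if \eqref{eq:N} holds. In that case they produce the matrix \eqref{eq:S}, for a suitable choice of the nonzero multiples in Section~\ref{sec:idea}.
\end{proposition}

\begin{proof}
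See Appendix~\ref{sec:app}.
\end{proof}

Thus Theorem~\ref{thm} applies whether ``no breakdown'' is understood for the procedure of \cite[Section~3]{BFS22} or for the algorithm with short recurrences.

\section{Concluding Remarks}
For a nonsingular Hamiltonian matrix and in the absence of breakdown, the form \eqref{eq:form} has been traced back to two facts. The identity $w^TJ_nw=0$ allows each pair of basis vectors to be linked by one application of $H$, and the inclusion $H\K_{i,i}\subset\K_{i+1,i}$ limits the coupling between different pairs. The short recurrences are a consequence of these structures and play no part in proving them. All statements concern exact arithmetic; the loss of $J$-orthogonality in floating-point computations has not been addressed.

\appendix
\section{Derivation of the Short Recurrences}\label{sec:app}
We prove Proposition~\ref{prop} by induction on $\ell=r+s$. The case $\ell=1$ is Lemma~\ref{lem} with $m=0$, $A=H$ and $z=u_1$. Suppose that the proposition holds for $\ell<n$. If its two equivalent conditions fail for $\ell$, then both fail for $\ell+1$. We may therefore assume that \eqref{eq:N} holds up to $\ell$ and that the algorithm has produced $S_\ell$ as in \eqref{eq:S}.

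\subsection{Step 1: The recurrences are $J$-orthogonalizations}
Let $A=H$ or $A=H^{-1}$. By \eqref{eq:orth}, $J$-orthogonalizing a column of $AS_\ell$ against $\cL_\ell$ means subtracting $S_\ell$ times the corresponding column of the projection of $A$. These columns are known from \eqref{eq:form} and Section~\ref{sec:Hinv}. For $\ell=1$, the vector $H^{-1}u_1$ is turned into \eqref{eq:r1}. For $\ell=2j$, the vector $Hv_j$ is turned into \eqref{eq:r2}. For $\ell=2j+1\ge3$, the vector $H^{-1}y_j$ is turned into \eqref{eq:r3}.

\subsection{Step 2: They yield the vectors of Section~\ref{sec:idea}}
For $\ell\ge 2$ and $j$ as above, there are $c,c'\ne0$ with $u_j\in cH^{2j-2}u_1+\K_{j-1,j-1}$ and $x_j\in c'H^{-(2j-1)}u_1+\K_{j,j-1}$. Since $H^2\K_{j-1,j-1}\subset\K_{j,j}$ and $H^{-2}\K_{j,j-1}\subset\K_{j+1,j}$, we obtain
\begin{align*}
Hv_j=H^2u_j/\vartheta_j&\in(c/\vartheta_j)\,H^{2j}u_1+\K_{j,j},\\
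H^{-1}y_j=\delta_jH^{-2}x_j&\in c'\delta_j\,H^{-(2j+1)}u_1+\K_{j+1,j}.
\end{align*}
The map $b\mapsto w$ in \eqref{eq:orth} is linear and vanishes on $\cL_\ell$. Hence the vector formed by the algorithm is a nonzero multiple of the vector $w$ that Lemma~\ref{lem} assigns to $\cL_\ell\subset\cL_{\ell+1}$, with $A$ and $z$ as in Section~\ref{sec:idea}. For $\ell=1$ the two vectors coincide by Step~1.

Up to nonzero factors, the divisors in step $\ell+1$ of the algorithm are thus $\|w\|_2$ and $w^TJ_nAw$. Both are nonzero exactly when $w^TJ_nAw\ne0$. By Lemma~\ref{lem}, this happens exactly when $\cL_{\ell+1}$ is symplectic of dimension $2\ell+2$, and the new pair is then one of those allowed in Section~\ref{sec:idea}. This completes the induction. \qed

\begin{thebibliography}{10}

\bibitem{BenF97}
P.~Benner and H.~Fa{\ss}bender.
\newblock An implicitly restarted symplectic Lanczos method for the Hamiltonian eigenvalue problem.
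\newblock {\em Linear Algebra Appl.}, 263:75--111, 1997.

\bibitem{BFS22}
P.~Benner, H.~Fa{\ss}bender, and M.-N. Senn.
\newblock The Hamiltonian extended Krylov subspace method.
\newblock {\em Electron. J. Linear Algebra}, 38, 2022. doi:10.13001/ela.2022.6977.
\newblock Preprint arXiv:2202.12640.

\bibitem{DruK98}
V.~Druskin and L.~Knizhnerman.
\newblock Extended Krylov subspaces: approximation of the matrix square root and related functions.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 19:755--771, 1998.

\bibitem{JagR09}
C.~Jagels and L.~Reichel.
\newblock The extended Krylov subspace method and orthogonal Laurent polynomials.
\newblock {\em Linear Algebra Appl.}, 431:441--458, 2009.

\bibitem{LunS26}
K.~Lund and M.~Schweitzer.
\newblock On the stability of basis construction in extended Krylov subspace methods.
\newblock Preprint arXiv:2610.21603, 2026.

\bibitem{MehW01}
V.~Mehrmann and D.~Watkins.
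\newblock Structure-preserving methods for computing eigenpairs of large sparse skew-Hamiltonian/Hamiltonian pencils.
\newblock {\em SIAM J. Sci. Comput.}, 22:1905--1925, 2001.

\bibitem{Senn}
M.-N. Senn.
\newblock {\em A Potpourri of Structured Krylov Subspace Methods}.
\newblock Dissertation, TU Braunschweig.
\newblock \url{https://leopard.tu-braunschweig.de/receive/dbbs_mods_00079373}.

\bibitem{Sim07}
V.~Simoncini.
\newblock A new iterative method for solving large-scale Lyapunov matrix equations.
\newblock {\em SIAM J. Sci. Comput.}, 29:1268--1288, 2007.

\bibitem{VVV19}
N.~Van~Buggenhout, M.~Van~Barel, and R.~Vandebril.
\newblock Biorthogonal rational Krylov subspace methods.
\newblock {\em Electron. Trans. Numer. Anal.}, 51:451--468, 2019.

\bibitem{Wat04}
D.~S. Watkins.
\newblock On Hamiltonian and symplectic Lanczos processes.
\newblock {\em Linear Algebra Appl.}, 385:23--45, 2004.

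\end{thebibliography}

\end{document}
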